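# Learning Mixed Equilibria Below the Quantization Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately players can learn a *mixed* Nash equilibrium when their payoff vectors are rounded to a grid of step $\ell$. Rounding creates a persistent bias of order $\ell$, and existing guarantees stop at that order. We show that unmodified "follow the regularized leader" (FTRL) does better. In every generic two-player zero-sum game with a mixed equilibrium, under exponential weights and similar steep regularizers, the time average of play from a random start reaches accuracy $O(\ell^{3/2})$ with high probability. The cycles of FTRL sweep the payoffs across the grid, and the rounding errors cancel. The exponent $3/2$ is exact in generic $2\times2$ games, where the estimate also holds over an infinite horizon. The gain disappears if the cycles are damped or allowed to grow without bound.

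## 1. Introduction

Agents in a distributed system often read their payoffs to a few digits only. Lotidis, Mertikopoulos and Bambos [1] studied regularized learning under this constraint and called the resulting scheme "follow the quantized leader" (FTQL). They proved that *strict* equilibria remain attracting when the quantization step is small compared with the cost of a deviation.

A mixed equilibrium has no such margin, since all actions in its support earn the same payoff. As [1] points out, rounding then seems to make nearby mixed strategies indistinguishable. We examine this case in the feedback model of [1, Section 2.2]:

1. At each stage, every player converts a vector of scores into a mixed strategy.
2. Every player observes the expected payoff of each action, rounded to a multiple of $\ell$.
3. These observations are added to the scores.

We ask two questions about this process:

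1. Can the players locate a mixed equilibrium *more precisely than they can measure their payoffs*?
2. If so, what is the order of the error, and which feature of the dynamics determines it?

**Related work.** The analysis of [1] extends the stability theory of [2] and is confined to strict equilibria. For mixed equilibria of zero-sum games, the best guarantees that we know treat rounding as an arbitrary bounded bias. They have an error floor linear in $\ell$ [3], as do the bounds for inexact oracles in optimization [4].

A quantizer can be smoothed by injecting an oscillating signal, called a dither [5], but our players cannot access the unrounded payoffs. For a *prescribed* sinusoid, a mean rounding error of order $\ell^{3/2}$ follows from classical Bessel expansions [6], or from van der Corput's lemma. Our difficulty is that the oscillation is nonlinear, multidimensional, and driven by the rounding errors themselves. Oscillation also improves averages in straight-through training [7], where the iterates are rounded instead of the feedback.

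We borrow the Fenchel coupling from [8], and the use of volume preservation in score space from [9, 10]. For $2\times2$ games we use the energy viewpoint of Bailey and Piliouras [11]. Polygonal orbits like ours appear in the work of Reeve-Black and Vivaldi on discretized rotations [12].

**Our contributions.** Theorem 1 shows that, in generic zero-sum games of any size, FTQL keeps the standard rate of unquantized FTRL until the error of its time average has order $\ell^{3/2}$. Thus $b$ bits of payoff precision yield about $3b/2$ bits of the equilibrium.

Theorem 2 shows that the exponent is exact in $2\times2$ games. Propositions 1 and 2 show what happens without bounded, persistent cycles. With a fixed step-size in a $2\times2$ game, FTQL spirals outward and ultimately learns the *rounded game*. With an extra-gradient step, it spirals inward and stalls at an error of order $\ell$.

## 2. Background and motivation

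### 2.1. Zero-sum games in normal form

Let $\Gamma$ be a finite two-player game with payoffs $u_1(x)=x_1^\top Ax_2=-u_2(x)$. The payoff vectors are $v_1(x)=Ax_2$ and $v_2(x)=-A^\top x_1$. The map $v=(v_1,v_2)$ is linear and skew-symmetric.

**Definition 1.** The game is *generic mixed* if it has a unique Nash equilibrium $x^*$, with supports $S_1,S_2$, and if no row of $A$ is constant on $S_2$ and no column is constant on $S_1$.

Almost every matrix has distinct entries and a unique equilibrium [13]. Such a game either has a strict equilibrium or is generic mixed. We assume the latter throughout. Uniqueness has two consequences.

- **(G1)** The gap $\Delta_{i\alpha}=u_i(x^*)-v_{i\alpha}(x^*)$ is positive for every $\alpha\notin S_i$. This is strict complementarity [13].
- **(G2)** If $\zeta\ne0$ is supported on $S_2$ and sums to zero, then $A\zeta$ is not constant on $S_1$. The same holds with the players exchanged.

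Indeed, the constant in (G2) would be $x_1^{*\top}A\zeta=0$. By (G1), $x_2^*+t\zeta$ would then be another optimal strategy for small $t$.

### 2.2. Quantization near a mixed equilibrium

Let $0<\ell\le1$. As in [1], the quantizer is a map $\mathcal R:\mathbb R\to\ell\mathbb Z$, applied coordinatewise, whose error $e(t)=\mathcal R(t)-t$ satisfies $|e(t)|\le\ell/2$. It jumps at the *thresholds* $\Theta=\ell(\mathbb Z+\frac12)$.

**Example 1 (Stationary payoffs).** In Matching Pennies with payoffs $\pm1$, all expected payoffs round to zero when both players' probabilities differ from $1/2$ by less than $\ell/4$. Players who start there never move. So no guarantee that is uniform over initial conditions can improve on order $\ell$.

**Example 2 (Moving payoffs).** A payoff that crosses a cell of the grid at constant speed has zero mean rounding error. This cancellation fails where the payoff turns around. At a quadratic turning point, the payoff stays in one cell for a time of order $\sqrt\ell$ and accumulates an error of order $\ell^{3/2}$. This heuristic suggests the exponent that we prove below.

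## 3. The learning model

**The feedback process.** We study the recursion

$$X_n=Q(Y_n),\qquad Y_{n+1}=Y_n+\gamma_n\mathcal R(v(X_n)),\tag{FTQL}$$

with positive nonincreasing step-sizes. Its time average is

$$\bar X_n=\frac1{\tau_n}\sum_{k\le n}\gamma_kX_k,\qquad\text{where }\tau_n=\sum_{k\le n}\gamma_k.$$

We call $Y_1$ *diffuse* if it has a bounded density with compact support, as in the simulations of [1]. There is no other source of randomness.

The order of averaging and rounding matters. If the players only saw rounded, noiseless payoffs of pure profiles, no algorithm could distinguish $\Gamma$ from the rounded game $\mathcal R(\Gamma)$.

**The players' choice maps.** Let $Q_i(y_i)$ maximize $\langle y_i,x_i\rangle-h_i(x_i)$ over the simplex, where $h_i(x_i)=\sum_\alpha\theta_i(x_{i\alpha})$. We assume that $\theta_i$ is continuous on $[0,1]$ and $C^3$ on $(0,1]$, with

$$\inf\theta_i''>0,\qquad\theta_i'(0^+)=-\infty,\qquad\sup|\theta_i'''|/(\theta_i'')^3<\infty.$$

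This covers the entropy $z\log z$, which gives exponential weights, and the Tsallis kernels $-z^q$ with $0<q<1$.

Write $\phi_i=(\theta_i')^{-1}$. Then $Q_{i\alpha}(y_i)=\phi_i(y_{i\alpha}-\lambda)$ for a multiplier $\lambda$ that is Lipschitz in $y_i$. The Jacobian of $Q_i$ is the positive semidefinite matrix

$$J_i=\operatorname{diag}(\omega)-\frac{\omega\omega^\top}{\sum_\alpha\omega_\alpha},\qquad\omega_\alpha=\frac1{\theta_i''(x_{i\alpha})}.$$

Our assumptions make $\phi_i'$ and $\phi_i''$ bounded, so $J_i$ is bounded and Lipschitz in $y_i$. Since $\phi_i\to0$ at $-\infty$, they also force $\phi_i'\to0$ there. Hence $J_i$, viewed as a function of $x_i$, extends continuously to the closed simplex. Its kernel consists of the vectors that are constant on the support of $x_i$.

## 4. Analysis and results

All norms are sup norms. The letters $C,c$ denote positive constants that may change from line to line and never depend on $\ell$ or $n$.

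### 4.1. Games of arbitrary size

The proof has two parts. First, the accumulated rounding error telescopes, up to a remainder whose integral over score space is small. Second, (FTQL) nearly preserves volume, so a random trajectory cannot concentrate where the remainder is large. In this subsection, constants depend only on the game, the regularizers and the diffuse law of $Y_1$.

Put $f=v\circ Q$, and note that $f_i$ depends only on the opponent's scores. Let

$$w_{i\alpha}=\langle\nabla f_{i\alpha},f\rangle$$

be the velocity of the payoff $f_{i\alpha}$ under unquantized learning. Both $f$ and $w$ are bounded and Lipschitz. Fix $L$ such that $f$ is $L$-Lipschitz and $\|f(Y_{n+1})-f(Y_n)\|\le L\gamma_n$ on every trajectory. The remainder is

$$r_n(y)=\gamma_n^2+\gamma_n\sum_{i,\alpha}\left[\frac{\ell^2}{w_{i\alpha}(y)^2+\ell}+\ell\,\mathbf 1\{\operatorname{dist}(f_{i\alpha}(y),\Theta)\le L\gamma_n\}\right].$$

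**Lemma 1.** *For every bounded Lipschitz function $\psi$ there is a constant $C_\psi$ such that, on every trajectory and for all $i,\alpha,n$,*

$$\Big|\sum_{k\le n}\gamma_k\,e(f_{i\alpha}(Y_k))\,\psi(Y_k)\Big|\le C_\psi\Big(1+\sum_{k\le n}r_k(Y_k)\Big).$$

*Proof.* A stage with $\gamma_k>\ell$ contributes $O(\gamma_k^2)$. The other stages form an interval, so we may assume $\gamma_k\le\ell$.

Write $f_k,w_k,\psi_k$ for the values of $f_{i\alpha},w_{i\alpha},\psi$ at $Y_k$. Set

$$m_k=\frac1{w_k^2+\ell},\qquad\chi_k=w_km_k\psi_k,\qquad d_k=f_{k+1}-f_k.$$

Taylor's formula gives $d_k=\gamma_k(w_k+O(\ell))$. Since $w_k^2m_k=1-\ell m_k$ and $\ell m_k\le1$,

$$\chi_kd_k=\gamma_k\psi_k+O(\gamma_k\ell m_k)=O(\gamma_k).\tag{1}$$

The derivative of $t/(t^2+\ell)$ is at most $1/(t^2+\ell)$ in absolute value. Also $|w_{k+1}-w_k|\le C\gamma_k\le C\sqrt\ell$, so $t^2+\ell\ge c/m_k$ between $w_k$ and $w_{k+1}$. Hence

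$$|\chi_{k+1}-\chi_k|\le C\gamma_km_k.\tag{2}$$

The function $E=-e^2/2$ is a continuous primitive of $e$, and $|E|\le\ell^2$. Let $I_k$ be the indicator of $\operatorname{dist}(f_k,\Theta)\le L\gamma_k$. Between $f_k$ and $f_{k+1}$, the function $e$ varies by at most $L\gamma_k+\ell I_k$. Therefore

$$E(f_{k+1})-E(f_k)=d_k\big[e(f_k)+O(\gamma_k+\ell I_k)\big].\tag{3}$$

Combining (1)–(3), we obtain

$$\chi_{k+1}E(f_{k+1})-\chi_kE(f_k)=\gamma_ke(f_k)\psi_k+O\big(\gamma_k\ell^2m_k+\gamma_k^2+\gamma_k\ell I_k\big).$$

The left side telescopes, and $|\chi_kE(f_k)|\le C\ell^{3/2}$. ∎

Next we show that a small total remainder keeps the scores in a moving box of fixed size. We set $\tau_0=0$.

**Lemma 2.** *There is a constant $K$ such that, for all $n\ge0$, the inequality $\sum_{k\le n}r_k(Y_k)\le1$ implies*

$$\Big\|\sum_{k\le n}\gamma_k(X_k-x^*)\Big\|\le K\qquad\text{and}\qquad Y_{n+1}\in B(\tau_n),$$

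*where $B(t)=\{y:\|y-t\,v(x^*)\|\le K\}$.*

*Proof.* Let $e_k=e(f(Y_k))$. The hypothesis gives $\sum_{k\le n}\gamma_k^2\le1$. By Lemma 1, the sums $\sum_{k\le n}\gamma_ke_k$ and $\sum_{k\le n}\gamma_k\langle e_k,X_k-x^*\rangle$ are bounded.

Let $h_i^*$ be the convex conjugate of $h_i$. The Fenchel coupling

$$F(y)=\sum_i\big[h_i^*(y_i)-\langle y_i,x_i^*\rangle+h_i(x_i^*)\big]$$

is nonnegative and has the Lipschitz gradient $Q-x^*$. Skew-symmetry gives $\langle v(x),x-x^*\rangle=-\langle\Delta,x\rangle$. Expanding $F$ along the trajectory therefore yields

$$F(Y_{n+1})+\sum_{k\le n}\gamma_k\langle\Delta,X_k\rangle\le C.\tag{4}$$

Let $\xi=\sum_{k\le n}\gamma_k(X_k-x^*)$. By (4) and (G1), its coordinates outside the supports are bounded. Since $h_i^*(y_i)\ge\max_\beta y_{i\beta}-C$, inequality (4) also bounds the differences between the scores $Y_{i\alpha,n+1}$ with $\alpha\in S_i$. Now

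$$Y_{n+1}-\tau_nv(x^*)=Y_1+v(\xi)+\sum_{k\le n}\gamma_ke_k,\tag{5}$$

and $v_i(x^*)$ is constant on $S_i$. So the differences between the coordinates of $v_i(\xi)$ on $S_i$ are bounded as well.

Each $\xi_i$ sums to zero. By (G2), the linear functionals just bounded determine $\xi$. Thus $\xi$ is bounded, and (5) gives the second assertion. ∎

Write $B(t)=B_1(t)\times B_2(t)$. The following estimates are uniform in $t\ge0$.

**Lemma 3.** *For all $s>0$ and all $i,\alpha$:*

*(a) $\operatorname{vol}\{y_{-i}\in B_{-i}(t):\operatorname{dist}(f_{i\alpha},\Theta)\le s\ell\}\le Cs$.*

*(b) $\operatorname{vol}\{y\in B(t):|w_{i\alpha}(y)|\le s\}\le Cs$.*

*Consequently, $\int_{B(t)}r_n\le C(\gamma_n^2+\gamma_n\ell^{3/2})$.*

*Proof.* Let $\mathcal K$ be the closure of $\bigcup_{t\ge0}Q(B(t))$. For $x\in Q(B(t))$, $\alpha\in S_i$ and any $\beta$,

$$\theta_i'(x_{i\beta})-\theta_i'(x_{i\alpha})\le2K-t\Delta_{i\beta}.$$

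So the probabilities on $S_i$ are bounded below, and the others vanish as $t\to\infty$. Every point of the compact set $\mathcal K$ is therefore fully mixed or has supports exactly $S_1,S_2$.

By symmetry, take $i=1$. Let $a$ be row $\alpha$ of $A$.

(a) We may assume $s\le1$. The derivative of $f_{1\alpha}$ in the direction $a$ is $\langle a,J_2a\rangle$. Since $a$ is not constant on $S_2$, this is positive on $\mathcal K$, hence at least $c$. The range of $f_{1\alpha}$ meets $O(1/\ell)$ of the intervals of radius $s\ell$ around the thresholds. Each segment of $B_2(t)$ parallel to $a$ thus meets the set in (a) in length $O(s)$. Now apply Fubini's theorem.

(b) We have $w_{1\alpha}=-\langle q,x_1\rangle$, where $q=AJ_2a$ depends only on $y_2$. Thus $\nabla_{y_1}w_{1\alpha}=-J_1q$.

We claim that $w_{1\alpha}$ and $J_1q$ have no common zero on $\mathcal K$. At a fully mixed point, $J_1q=0$ makes $q$ constant, and then $w_{1\alpha}=-q_\alpha=-\langle a,J_2a\rangle<0$. At any other point, $\zeta=J_2a$ is nonzero, is supported on $S_2$ and sums to zero. There $J_1q\ne0$ by (G2).

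It follows that $|w_{1\alpha}|+\|\nabla_{y_1}w_{1\alpha}\|\ge c$ on all the boxes. Both functions are Lipschitz. We can therefore cut $B(t)$ into a bounded number of cubes, on each of which either $w_{1\alpha}$ or one fixed partial derivative is bounded away from zero. Fubini's theorem gives (b).

Finally, (b) implies

$$\int_{B(t)}\frac{\ell^2}{w_{i\alpha}^2+\ell}\le C\ell^2\int_0^\infty\frac{s^2\,ds}{(s^2+\ell)^2}\le C\ell^{3/2}.$$

Part (a) with $s=L\gamma_n/\ell$ bounds the indicator terms of $r_n$. ∎

The update $T_n(y)=y+\gamma_n\mathcal R(f(y))$ is a translation on each of finitely many Borel sets. It can compress volume only where the translated pieces overlap.

**Lemma 4.** *If $L\gamma_n\le1/2$, then $T_n$ is injective outside a set $D_n$ that satisfies $\operatorname{vol}(D_n\cap B(t))\le C\gamma_n^2$ for all $t\ge0$.*

*Proof.* Suppose that $T_n(y)=T_n(y')$ with $y\ne y'$. Then $\|y-y'\|\le\gamma_n(L\|y-y'\|+\ell)$, so $\|y-y'\|\le2\gamma_n\ell$.

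If player 1 had the same rounded payoffs at $y$ and $y'$, we would have $y_1=y_1'$. Player 2 would then have the same payoffs at both points, which forces $y_2=y_2'$. By symmetry, the rounded payoffs of *both* players must differ.

Hence $y$ lies in the set $D_n$ where each player has some payoff within $2L\gamma_n\ell$ of $\Theta$. This set is a bounded union of products. By Lemma 3(a), each factor has volume $O(\gamma_n)$ in its box. ∎

We can now prove our main result.

**Theorem 1.** *Let $\Gamma$ be generic mixed and let $Y_1$ be diffuse. There are constants $C,K$ such that, for every $\ell\in(0,1]$, every $N$ and every nonincreasing sequence of step-sizes,*

$$\mathbb P\Big(\|\bar X_n-x^*\|\le\frac K{\tau_n}\ \text{ for all }n\le N\Big)\ \ge\ 1-C\Big(\ell^{3/2}\tau_N+\sum_{n\le N}\gamma_n^2\Big).$$

*Proof.* Taking $C\ge4L^2$, we may assume $L\gamma_1\le1/2$. Let $\rho$ bound the density of $Y_1$.

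**Propagation of the density.** Let $\Omega_n$ be the event that $Y_k\in B(\tau_{k-1})\setminus D_k$ for all $k<n$. An injective piecewise translation preserves volume. By Lemma 4 and induction,

$$\mathbb P(\Omega_n,\ Y_n\in U)\le\rho\operatorname{vol}(U)\quad\text{for every Borel set }U.$$

Define

$$M=\sum_{n\le N}\mathbf 1_{\Omega_n}\,\mathbf 1\{Y_n\in B(\tau_{n-1})\}\,\big(r_n(Y_n)+\mathbf 1\{Y_n\in D_n\}\big).$$

Lemmas 3 and 4 give $\mathbb E M\le C\rho\,(\ell^{3/2}\tau_N+\sum_{n\le N}\gamma_n^2)$.

**Confinement.** Suppose that $M<1$. The event $\Omega_1$ always holds, and $Y_1\in B(0)$. Assume that $\Omega_n$ holds and $Y_n\in B(\tau_{n-1})$, where $n\le N$. Then the first $n$ terms of $M$ are all active, so $Y_n\notin D_n$ and $\sum_{k\le n}r_k(Y_k)<1$.

Thus $\Omega_{n+1}$ holds, and Lemma 2 gives both $Y_{n+1}\in B(\tau_n)$ and $\|\bar X_n-x^*\|\le K/\tau_n$. By induction, the bound holds for all $n\le N$. Markov's inequality applied to $M$ completes the proof. ∎

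**Corollary 1.** *Fix $\delta\in(0,1)$. For all small $\ell$, each of the following choices gives $\|\bar X_N-x^*\|=O(\ell^{3/2}/\delta)$ with probability at least $1-\delta$:*

1. *The constant step $\gamma_n=\ell^{3/2}$, with $N=\lfloor\delta\ell^{-3}/(2C)\rfloor$.*
2. *Any fixed schedule with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2\le\delta/(2C)$, where $N$ is the last stage with $\tau_N\le\delta\ell^{-3/2}/(2C)$.*

*Proof.* In both cases $\tau_N$ has order $\delta\ell^{-3/2}$, and the failure probability in Theorem 1 is at most $\delta$. ∎

The duality gap is Lipschitz, so it obeys the same bound. The first choice reaches accuracy $\epsilon\asymp\ell^{3/2}$ in $O(\epsilon^{-2})$ stages, which is the usual guarantee for FTRL with exact payoffs.

### 4.2. The exact order in $2\times2$ games

With two actions per player, we can remove the horizon and prove a matching lower bound.

**Theorem 2.** *Let $\Gamma$ be a generic mixed $2\times2$ game. Fix step-sizes with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.*

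*(a) Fix $Y_1$ with $X_1\ne x^*$. For all small $\ell$, the averages $\bar X_n$ converge to a limit satisfying $\|\bar X_\infty-x^*\|\le C\ell^{3/2}$. This is locally uniform in $Y_1$.*

*(b) Suppose that the regularizers are entropic, that neither equilibrium strategy is $(\frac12,\frac12)$, and that $Y_1$ is diffuse. For every $\delta>0$ there is $c>0$ such that, for all small $\ell$,*

$$\mathbb P\big(\|\bar X_\infty-x^*\|\ge c\,\ell^{3/2}\big)\ge1-\delta.$$

*Proof.* There is no pure saddle point, so we can label the actions so that both diagonal entries of $A$ exceed both off-diagonal entries. Put

$$b_1=a_{11}-a_{21},\qquad b_2=a_{22}-a_{12},\qquad\kappa=b_1+b_2.$$

Let $z_i=y_{i1}-y_{i2}$, shifted so that $z=0$ corresponds to $x^*$. Then $x_{i1}=P_i(z_i)$, where $P_i$ is $C^2$ with $P_i'>0$. The recursion becomes

$$Z_{n+1}=Z_n+\gamma_n\big(g_2(Z_{2,n}),\,-g_1(Z_{1,n})\big),$$

where $g_1=\mathcal R(v_{22})-\mathcal R(v_{21})$ and $g_2=\mathcal R(v_{11})-\mathcal R(v_{12})$.

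Each $g_i$ is a bounded nondecreasing step function with $g_i(0)=0$. It lies within $\ell$ of $g_i^0=\kappa(P_i-P_i(0))$. Set

$$G_i(z_i)=\int_0^{z_i}g_i,\qquad H(z)=G_1(z_1)+G_2(z_2),$$

and define $G_i^0,H^0$ in the same way from $g_i^0$. The function $H$ is convex and piecewise affine, and it is uniformly coercive for small $\ell$. Let the initial point range over a compact set that avoids $0$.

**Bounded energy.** The vector $g=(g_1,g_2)$ is a subgradient of $H$ and is orthogonal to the step. Hence

$$0\le H(Z_{n+1})-H(Z_n)\le C\gamma_n\|g(Z_{n+1})-g(Z_n)\|.\tag{6}$$

For small $\ell$, it follows that $H(Z_n)\ge c$, and so $\|Z_n\|\ge c$, at all stages.

Group the stages into consecutive minimal blocks of total step-size at least $c_1$. If $c_1$ is small, some coordinate keeps its sign throughout each block. The other coordinate is then monotone, so its value of $g$ is monotone too. The first coordinate therefore reverses direction at most once. Thus $g(Z_n)$ has bounded total variation on each block.

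By (6), the gain of $H$ over a block is at most $C$ times the block's first step-size. That step-size is at most $1/c_1$ times the sum of the $\gamma_n^2$ over the preceding block. So $H(Z_n)$ increases to a limit $\eta$, which lies in a compact interval $I\subset(0,\infty)$ independent of $\ell$.

**The limiting average.** Convexity gives $\langle g(Z_n),Z_n\rangle\ge H(Z_n)\ge c$. At late stages, the polar angle of $Z_n$ therefore decreases by an amount between $c\gamma_n$ and $C\gamma_n$. The iterates make infinitely many laps and approach the polygon $\{H=\eta\}$.

Measure time by step-size, and subdivide the polygon where it crosses a discontinuity line of $g$. For fixed $\ell$, a late lap spends time $O(s)$ within angle $s$ of the vertices. Elsewhere, the velocity is eventually constant along each edge. This also holds for an edge contained in a discontinuity line, since the iterates are either always inside the polygon or eventually on it.

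So $\bar X_n$ converges to the time average over one lap of the polygon, whose duration $T$ lies in $[c,C]$.

**The upper bound.** Write $p=x_{11}$ and $\varepsilon=g_1-g_1^0$. Since $z_2$ returns to its initial value after a lap, $\oint g_1\,dt=0$. Hence

$$\kappa T\,(p^*-\bar p_\infty)=\oint\varepsilon\,dt.\tag{7}$$

The functions $\lambda_1=-v_{21}$ and $\lambda_2=v_{22}$ are affine in $p$, with slopes $b_1$ and $b_2$. Away from the jumps, $\varepsilon=e(\lambda_1(p))+e(\lambda_2(p))$.

Let $p_-<p_+$ be the extreme values of $p$ on $\{H^0=\eta\}$. Put $d_\pm=|p_\pm-p^*|$ and $\sigma_\pm=|dp_\pm/d\eta|$. With the unit sawtooth $\operatorname{saw}(t)=e(\ell t)/\ell$, define

$$\Lambda(t)=\int_0^\infty\frac{\operatorname{saw}(t-u)}{\sqrt u}\,du,\qquad\Xi_\ell(\eta)=\sum_{\beta=1,2}\ \sum_\pm\ \pm\frac{\Lambda\big(\pm\lambda_\beta(p_\pm)/\ell\big)}{d_\pm\sqrt{b_\beta\sigma_\pm}}.$$

The sawtooth has mean zero, so the improper integral converges uniformly, and $\Lambda$ is continuous and periodic. We need two claims, which are proved in Section 4.4.

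**Claim 1.** *There is $c_0>0$ such that $\oint\varepsilon\,dt=c_0\ell^{3/2}(\Xi_\ell(\eta)+o(1))$ as $\ell\to0$, uniformly in $\eta\in I$.*

**Claim 2.** *Under the hypotheses of (b), $\lim_{s\to0}\limsup_{\ell\to0}\operatorname{vol}\{\eta\in I:|\Xi_\ell(\eta)|\le s\}=0$.*

Since $\Xi_\ell$ is bounded, (7) and Claim 1 prove (a) for player 1. The argument for player 2 is symmetric.

**The lower bound.** Discard a neighborhood of $0$ that contains the initial point with probability at most $\delta/2$. By (7) and the claims, it suffices to show that the law of $\eta$ on $I$ has a density bounded independently of $\ell$.

The planar update is injective. Indeed, if $z$ and $z'$ have the same image, then

$$z_1-z_1'=-\gamma_n\big(g_2(z_2)-g_2(z_2')\big),\qquad z_2-z_2'=\gamma_n\big(g_1(z_1)-g_1(z_1')\big).$$

By monotonicity, the product $(z_1-z_1')(z_2-z_2')$ is both nonpositive and nonnegative. One factor vanishes, and then so does the other.

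The densities of the $Z_n$ are therefore uniformly bounded. For levels near $I$, the level curves of $H$ have bounded length and $\|g\|\ge c$ on them. The coarea formula gives $\operatorname{vol}\{H\in U\}\le C\operatorname{vol}(U)$ for open sets $U$ of such levels. By Fatou's lemma, $\mathbb P(\eta\in U)\le C\operatorname{vol}(U)$. ∎

*Remark.* The lap argument also applies when $\ell$ and $\tau_N$ are fixed and the steps tend to zero. In the setting of (b), it gives $\tau_N\|\bar X_N-x^*\|\ge c\,\ell^{3/2}\tau_N-C$ with high probability. Hence the factor $\ell^{3/2}$ in Theorem 1 cannot be replaced by $o(\ell^{3/2})$.

### 4.3. The role of the cycles

Example 2 of [1] shows that learning with rounded feedback can differ from learning in the rounded game. With a fixed step-size, the cycles grow until the two coincide in the limit. The argument adapts the approach of [11] to quantized feedback.

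**Proposition 1.** *Let $\Gamma$ be a generic mixed $2\times2$ game. Let $\ell$ be small, with no entry of $A$ in $\Theta$, and let $\gamma_n\equiv\gamma$. For almost every $Y_1$, either $X_n$ is constant or $\bar X_n$ converges to the equilibrium of $\mathcal R(\Gamma)$.*

*Proof.* The iterates lie in the lattice $Z_1+\gamma\ell\mathbb Z^2$. For almost every start, this lattice avoids the finitely many discontinuity lines of $g$. Every step that changes $g$ then strictly increases $H$.

If $g(Z_1)=0$, nothing moves. Otherwise $H(Z_1)>0$, so $g(Z_n)$ never vanishes. If $H(Z_n)$ were bounded, the orbit would be finite. Then $H(Z_n)$, and hence $g(Z_n)$, would be eventually constant. A constant nonzero velocity contradicts boundedness, so $H(Z_n)\uparrow\infty$ and $\|Z_n\|\to\infty$.

In a late window of any fixed length, one coordinate stays beyond all the discontinuities, so the other moves at constant nonzero speed. For every $m$, the stages with $\min_i|Z_{i,n}|\le m$ therefore have density zero. For large $m$, the energy changes only at these stages, and by bounded amounts. Thus $Z_n=o(n)$, and the average of $g(Z_n)$ tends to zero.

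As $|z_i|\to\infty$, the difference between $g_i$ and the corresponding exact payoff difference in $\mathcal R(\Gamma)$ tends to zero. The latter is affine in $x_i$. So every limit point of $\bar X_n$ solves the indifference equations of $\mathcal R(\Gamma)$, whose solution is unique for small $\ell$. ∎

The usual way to suppress cycles is an extra-gradient step [14]:

$$Y_{n+1}=Y_n+\gamma\,\mathcal R\big(f(Y_n+\gamma\mathcal R(f(Y_n)))\big).\tag{EG}$$

This also removes the gain in accuracy.

**Proposition 2.** *Let $\Gamma$ be generic mixed, of any size, with $x^*$ fully mixed. Let $Y_1$ be diffuse, and fix a sufficiently small $\gamma$. For every $\delta>0$ there are $c,C>0$ such that, for all small $\ell$, the averages of (EG) converge and*

$$\mathbb P\big(c\ell\le\|\bar X_\infty-x^*\|\le C\ell\big)\ge1-\delta.$$

*Proof.* Use score differences as coordinates in $\mathbb R^d$, with the origin at the equilibrium. Then $Q$ is a diffeomorphism onto the fully mixed profiles, and $F$ is coercive and strongly convex on compact sets. On such sets $F(y)\asymp\|y\|^2$, and $\|f(y)\|\asymp\|y\|$ by (G2). Moreover, $\langle\nabla F,f\rangle=0$.

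Consider the exact step $y'=y+\gamma f(y)$, $y^+=y+\gamma f(y')$. Expand $F(y^+)$ and $F(y)$ around $y'$. The linear terms cancel, so for small $\gamma$,

$$F(y^+)-F(y)\le C\|y^+-y'\|^2-c\|y-y'\|^2\le(C\gamma^4-c\gamma^2)\|f(y)\|^2\le-c\gamma^2F(y).$$

Rounding moves $y^+$ by $O(\ell)$. On a sublevel set of $F$ containing all initial points, we obtain

$$F(Y_{n+1})\le(1-c\gamma^2)F(Y_n)+C_\gamma\ell^2.$$

For small $\ell$ this set is invariant, and eventually $\|Y_n\|\le C_\gamma\ell$.

This ball contains at most $m$ points of $Y_1+\gamma\ell\mathbb Z^d$, with $m$ independent of $\ell$ and $Y_1$. The orbit is therefore eventually periodic, with period at most $m$. Its mean $\bar Y$ lies in $Y_1+(\gamma\ell/m!)\mathbb Z^d$. Since $Y_1$ is diffuse, this lattice comes within $s\ell$ of the origin with probability $O(s^d)$, uniformly in $\ell$. The expansion $\bar X_\infty-x^*=DQ(0)\bar Y+O(\ell^2)$ finishes the proof. ∎

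### 4.4. Proofs of the claims

*Proof of Claim 1.* As a function of $p$, the error $\varepsilon$ has a primitive of size $O(\ell^2)$. Integration by parts gives $G_1=G_1^0+O(\ell^2)$ on compact sets. So the extreme values of $p$ on the polygon are $\tilde p_\pm=p_\pm+O(\ell^2)$.

The edges parallel to an axis occur where some $g_i$ vanishes, and they take time $O(\ell)$. Hence

$$\oint\varepsilon\,dt=\int_{\tilde p_-}^{\tilde p_+}\varepsilon(p)\mu(p)\,dp+O(\ell^2),$$

where, with $p=P_1(z_1)$,

$$\mu(p)=\frac{W(\eta-G_1(z_1))}{P_1'(z_1)},\qquad W(u)=\sum_{z:\,G_2(z)=u}\frac1{|g_2(z)|}.$$

The sum has two terms, and $W$ is nonincreasing. Let $k=\kappa P_2'(0)$, so that $g_2(z)=kz+O(z^2+\ell)$. For bounded $u$ we get

$$\int_0^uW\le\operatorname{vol}\{G_2\le u\}\le C(\sqrt u+\ell).\tag{8}$$

We also get $\sqrt\ell\,W(\ell u)\to\sqrt{2/(ku)}$, locally uniformly in $u>0$.

Fix a large $m$. Split $[p^*,\tilde p_+]$ into three parts according to $u=(\tilde p_+-p)/\ell$.

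- On $u\le1/m$, we use (8) and $|\varepsilon|\le\ell$. The contribution is $O(\ell^{3/2}m^{-1/2}+\ell^2)$.
- On $u\ge m$, the density $\mu$ is a monotone function times a Lipschitz one. By (8), its supremum and total variation are $O((m\ell)^{-1/2})$. Integration by parts bounds the contribution by $O(\ell^{3/2}m^{-1/2})$.
- On $1/m\le u\le m$, we have $\eta-G_1=(1+o(1))\,\ell u/\sigma_+$ and $P_1'=\kappa d_+\sigma_++o(1)$. Therefore $\sqrt\ell\,\mu\to c_0/(d_+\sqrt{\sigma_+u})$ uniformly, with $c_0=\sqrt{2/k}/\kappa$.

On the last part, substitute $e(\lambda_\beta(p))=\ell\operatorname{saw}(\lambda_\beta(\tilde p_+)/\ell-b_\beta u)$. Let $\ell\to0$ and then $m\to\infty$. Since $\Lambda$ is uniformly continuous, we may replace $\tilde p_+$ by $p_+$. This gives the two terms of $\Xi_\ell$ with the plus sign.

The interval $[\tilde p_-,p^*]$ gives the other two, because the sawtooth is odd almost everywhere. ∎

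*Proof of Claim 2.* Let $\nu_{\beta\pm}=b_\beta\sigma_\pm$. Uniformly in $\eta\in I$ and $t\in[0,1]$, we have $\Xi_\ell(\eta+\ell t)=\Phi(t)+o(1)$, where

$$\Phi(t)=\sum_{\beta,\pm}\pm\frac{\Lambda(\varphi_{\beta\pm}+\nu_{\beta\pm}t)}{d_\pm\sqrt{\nu_{\beta\pm}}}$$

and the phases $\varphi\in(\mathbb R/\mathbb Z)^4$ depend on $\ell$ and $\eta$. We first show that, for every $(\eta,\varphi)$, the zero set of $\Phi$ is null.

The distributional derivative of the sawtooth is $-1$ plus a unit mass at each half-integer. Away from the half-integers, this gives

$$\Lambda''(t)=-\tfrac12\sum_{j\in\mathbb Z+1/2,\ j<t}(t-j)^{-3/2}.$$

So $\Phi$ is analytic outside a discrete set, and there

$$\Phi''(t)=-\tfrac12\int_{u<t}(t-u)^{-3/2}\,d\pi(u),\qquad\pi=\frac{\pi_+}{d_+}-\frac{\pi_-}{d_-}.$$

Here $\pi_\pm$ is the sum of the counting measures of two arithmetic progressions, with spacings $1/\nu_{1\pm}$ and $1/\nu_{2\pm}$.

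Suppose that the zero set has positive measure. Then $\Phi$ vanishes near some point $t_0$ outside the progressions, and so does the function $t\mapsto\int_{u<t_0}(t-u)^{-3/2}d\pi(u)$. If $\pi$ had an atom below $t_0$, this function would be analytic to the right of the last such atom and unbounded near it. That is impossible, so $\pi=0$ on $(-\infty,t_0)$.

Now compare the mean Fourier coefficients of $\pi_+/d_+$ and $\pi_-/d_-$ on this half-line. At frequency zero they give $\sigma_+/d_+=\sigma_-/d_-$. Since $x_{21}^*=b_2/\kappa\ne\frac12$, we have $b_1\ne b_2$. The lowest positive frequency present in $\pi_\pm$ is therefore $\sigma_\pm\min(b_1,b_2)$. It follows that $\sigma_+=\sigma_-$, and then $d_+=d_-$.

For the entropy, $\kappa d_\pm\sigma_\pm=p_\pm(1-p_\pm)$, so $p_++p_-=1$. But $d_+=d_-$ says that $p_++p_-=2p^*$. This contradicts $p^*\ne\frac12$.

Consequently, $\operatorname{vol}\{t\in[0,1]:|\Phi(t)|\le2s\}$ decreases to zero as $s\downarrow0$. This quantity is upper semicontinuous in $(\eta,\varphi)$, which ranges over a compact set. By Dini's theorem, the convergence is uniform. The claim now follows from Fubini's theorem, in the form

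$$\operatorname{vol}\{\eta\in I:|\Xi_\ell(\eta)|\le s\}\le\ell+\int_I\operatorname{vol}\{t\in[0,1]:|\Xi_\ell(\eta+\ell t)|\le s\}\,d\eta.\qquad∎$$

## 5. Concluding remarks

The quantization step does not limit how accurately FTQL can learn a mixed equilibrium. The cycles that prevent the iterates from converging also dither the quantizer, and the error of the average falls from order $\ell$ to order $\ell^{3/2}$.

Two questions remain open. Our lower bound comes from $2\times2$ games, and larger supports may allow further cancellation. Also, in larger games Theorem 1 covers the horizon needed to reach accuracy $\ell^{3/2}$, but we do not know whether that accuracy persists afterwards.
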